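\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Focus}{\textsc{Focus}}

\title{The Core-Sequence Framework Needs $\Omega(\log n/\eps^4)$ Iterations\\ to Approximate the Held--Karp LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koh, Weinstein and Yingchareonthawornchai approximate the Held--Karp bound within $1+\eps$ in $\tilde O(1/\eps^4)$ depth. They run the multiplicative weights update (MWU) method on the Cut Covering LP along \emph{core-sequences}. We show that no choice of core-sequences improves the exponent $4$.

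For $\eps\le 10^{-4}$ and $n\ge\eps^{-12}$, we construct an $n$-vertex graph of treewidth two, with integer costs at most $3n$, on which $\Omega(\log n/\eps^4)$ iterations are necessary. The bound holds for every MWU method that uses the standard initial weights, updates only $(1+\eps)$-minimum cuts, takes steps of size at most $\eps$, and outputs a nonnegative combination of its iterates. The method may update any number of cuts at once and use unlimited computation to choose them. The bound is tight up to a factor $O(\log^2 n)$.

We also show that the existence of core-sequences is never an obstacle. For every packing LP with $m$ rows, every epoch can be completed with $O(\eps^{-1}\log m\log(m/\eps))$ sets of at most $m$ columns each, whatever the number of columns. This second result is existential and does not give a fast algorithm.
\end{abstract}

\section{Introduction}

In the metric Traveling Salesman Problem, we are given a connected graph $G=(V,E)$ with $n$ vertices, $m$ edges and costs $c\in\R^E_{>0}$. We look for a cheapest closed walk through all the vertices. The standard lower bound on its cost is the \emph{Held--Karp bound} \cite{DFJ54,HK70}. By results of Cunningham (see \cite{MMP90}) and of Goemans and Bertsimas \cite{GB93}, this bound is twice the value of the \emph{Cut Covering LP}
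\begin{equation}\label{lp}
\OPT:=\min\bigl\{c^\top y \;:\; y(\delta(S))\ge 1\ \text{ for all }\emptyset\subsetneq S\subsetneq V,\quad y\ge 0\bigr\}.
\end{equation}

\paragraph{MWU Algorithms for the Cut Covering LP.}
The MWU method of Garg and K\"onemann \cite{GK07} repeatedly raises the weights on a minimum cut. It approximates \eqref{lp} within $1+\eps$ in $O(m\log m/\eps^2)$ iterations. Fleischer \cite{Fle00} grouped such iterations into \emph{epochs}, and Chekuri and Quanrud \cite{CQ17} obtained a running time of $\tilde O(m/\eps^2)$. Here $\tilde O$ suppresses factors polylogarithmic in the size of the instance and in $1/\eps$.

Koh, Weinstein and Yingchareonthawornchai \cite{KWY25} parallelized this approach, building on Luby and Nisan \cite{LN93} and Young \cite{You01,You14}. Their algorithm takes $\tilde O(m/\eps^4)$ work and $\tilde O(1/\eps^4)$ depth. It was later adapted by Alipour \cite{Ali26} to graph streams, with $\tilde O(1/\eps^4)$ passes. Its new ingredient is the \emph{core-sequence}, a list of batches of cuts that together clear an epoch.

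A good core-sequence can lower both the cost of an iteration and the number of iterations, and the framework leaves great freedom in choosing one. It is therefore natural to ask whether a better choice could recover the sequential dependence $1/\eps^2$. We show that it cannot. In fact, we allow any update on near-minimum cuts.

\begin{definition}[$\eps$-run]\label{def:run}
An \emph{$\eps$-run} on $(G,c)$ is a sequence of edge weights $u^{(0)},u^{(1)},\dots$ with $u^{(0)}_e=1/c_e$. Let $\mu_t$ be the minimum weight of a cut under $u^{(t)}$. Iteration $t$ chooses a number $g^{(t)}_C\ge0$ for every cut $C$, and obeys the following rules.
\begin{enumerate}[label=(R\arabic*)]
\item If $g^{(t)}_C>0$, then $u^{(t)}(C)\le(1+\eps)\mu_t$.
\item The \emph{load} $\ell^{(t)}_e:=\sum_{C\ni e}g^{(t)}_C/c_e$ of every edge $e$ is at most $\eps$.
\item The new weights are $u^{(t+1)}_e=u^{(t)}_e(1+\ell^{(t)}_e)$. Alternatively, the run may use the factor $\exp(\ell^{(t)}_e)$ throughout.
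\end{enumerate}
The run \emph{succeeds} after $t$ iterations if some nonnegative combination of $u^{(0)},\dots,u^{(t)}$ is feasible for \eqref{lp} and costs at most $(1+\eps)\OPT$.
\end{definition}

\begin{theorem}[Main]\label{thm:main}
Let $0<\eps\le10^{-4}$ and $n\ge\eps^{-12}$. There is a simple $n$-vertex graph of treewidth two, with costs in $\{1,\dots,3n\}$ and Held--Karp bound at most $8n$, on which every $\eps$-run needs $\Omega(\log n/\eps^4)$ iterations to succeed.
\end{theorem}

In this range of parameters, $O(\log^3n/\eps^4)$ iterations always suffice \cite[Theorem 3.5]{KWY25}. Every edge of our graph costs $\Omega(\OPT/n)$, so the usual step of buying edges of negligible cost in advance does not change the instance.

The same construction works on small graphs. There it shows that updating many cuts at once saves at most a logarithmic factor over the iteration bound of Garg and K\"onemann.

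\begin{theorem}\label{thm:small}
There is a constant $C_0$ such that the following holds for $0<\eps\le10^{-4}$ and $n\ge C_0/\eps$. On some simple graph of treewidth two, with at most $n$ vertices and integer costs bounded by $\eps^{-O(1)}$, every $\eps$-run needs $\Omega(\eps^{-2}\min\{n,\eps^{-2}\})$ iterations to succeed.
\end{theorem}

Our graphs force a run to wait for edges whose weights have fallen far behind. An obvious remedy is to keep all weights above a floor. In an \emph{$\eps$-run with lifts}, iteration $t$ may end by raising any weights below $\eps^2\mu_t$ to values at most $\eps^2\mu_t$. This does not recover $1/\eps^2$ either.

\begin{theorem}\label{thm:lifts}
For all sufficiently small $\eps>0$, there is a graph with $O(\eps^{-2})$ edges on which every $\eps$-run with lifts needs $\Omega(\eps^{-3}\log(1/\eps))$ iterations to succeed.
\end{theorem}

These theorems limit a class of algorithms, and the hard instances are easy to solve by other means. They show that a faster algorithm must depart from Definition~\ref{def:run}. For example, it could take longer steps, update cuts that are far from minimum, or extract its answer in another way.

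\subsection{The MWU Framework with Core-Sequences}\label{sec:framework}

We recall the framework of \cite[Algorithms 2 and 3]{KWY25}. The input is a matrix $A\in\R^{m\times N}_{\ge0}$ with nonzero columns $A_j$. It defines the packing LP $\max\{\mathbf 1^\top x:Ax\le\mathbf 1,\,x\ge0\}$ and its dual covering LP. The algorithm keeps row weights $w$, initially $\mathbf 1$, and a number $\lambda\le\min_j(A^\top w)_j$. Call column $j$ \emph{violated} if $(A^\top w)_j<(1+\eps)\lambda$.

The algorithm selects a set $B$ of violated columns and calls $\Focus(B)$. This procedure repeats the update $w\gets w\circ(\mathbf 1+Ag)$ until no column of $B$ is violated, where $\circ$ is the entrywise product. In the first iteration, $g_j=\eps/(|B|\,\|A_j\|_\infty)$ for $j\in B$. In later iterations, $g$ is supported on the columns of $B$ that are still violated. It is proportional to the total that these columns have received during the call, and is scaled so that $\|Ag\|_\infty=\eps$.

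When no column is violated, the current \emph{epoch} is \emph{cleared} and $\lambda$ is multiplied by $1+\eps$. A list of sets whose calls clear an epoch is a \emph{core-sequence}. The algorithm stops as soon as the sum of all the vectors $Ag$ has an entry of at least $\eta:=\ln(m)/\eps$. It outputs the best of the vectors $w/\lambda$ recorded at the starts of epochs.

\paragraph{Core-Sequences Produce $\eps$-Runs.}
For \eqref{lp}, we have $A_{e,C}=1/c_e$ if $e\in C$, and $A_{e,C}=0$ otherwise. Put $u_e=w_e/c_e$. Then every execution with accuracy parameter at most $\eps$ is an $\eps$-run, however its sets are selected. The same holds for the methods of \cite{GK07,Fle00}, and for the version of Young's parallel method in \cite[Algorithm 1]{KWY25}. An algorithm that meets (R1) and (R2) only with $O(\eps)$ in place of $\eps$ is covered by applying our theorems with the larger parameter.

\paragraph{Existence of Core-Sequences.}
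In \cite{KWY25}, short core-sequences with small sets are obtained from the submodularity and posimodularity of cuts. The authors leave open whether such sequences exist for explicit LPs, and suggest that they may exist for implicit ones. We show that they exist for all LPs, with polylogarithmic length for every fixed $\eps$.

\begin{theorem}\label{thm:exist}
Let $A\in\R^{m\times N}_{\ge0}$ have nonzero columns, let $m\ge2$, and let $0<\eps<1/2$. In every epoch, there is a sequence of $O(\eps^{-1}\log m\log(m/\eps))$ sets, each of at most $m$ columns, that either is a core-sequence or brings the algorithm to its stopping condition.
\end{theorem}

The length does not depend on $N$. The identity matrix shows that the total size of the sets must be at least $m$ in general. Our proof solves a convex program to choose each set, so it does not yield a fast algorithm.

\subsection{Our Approach}

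The upper bound is a product of $\tilde O(1/\eps^2)$ epochs and $\tilde O(1/\eps^2)$ iterations per epoch. We must make both factors tight at once. Think of $\ln\mu_t$ as a \emph{clock}, which advances by about $\eps$ per epoch. A simple gadget forces the run to continue until the clock reaches a value of order $H=\Theta(\log n/\eps)$.

\paragraph{Stalls.}
Suppose that an edge $b$ has never received any load, and that the clock is of order $H$. Then the weight of $b$ is $e^{-\Omega(H)}\mu_t$. Now let a cut become tight in which $b$ is by far the cheapest edge. By (R2), the other edges of this cut hardly grow when it is updated. So the run must bring $b$ up to date, which takes $\Omega(H/\eps)$ iterations. We call this a \emph{stall}.

Simultaneous stalls can be served in parallel. The difficulty is to force $\Omega(1/\eps^2)$ stalls to occur one after another. The initial weights cannot schedule them, since with polynomial costs the minimum cut overtakes all of them within $O(\log n)$ clock units.

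\paragraph{Timers.}
Consider a vertex with two expensive edges, of costs $1$ and $1+\gamma$. In any run, the ratio of their weights is close to $\mu_t^\gamma$. To the cheaper part of the graph, the two edges therefore look like one edge whose weight decays in a prescribed way relative to $\mu_t$. We call this a \emph{timer}. A timer can start a stall at a chosen clock value, but only up to a relative error of $O(\eps)$. This gives $\Theta(1/\eps)$ disjoint time windows.

\paragraph{Fuses.}
To gain another factor $1/\eps$, we turn the slow decay of timers into a fast one. During a window, $\Theta(1/\eps)$ groups of timers each open a small deficit, and a cheaper edge has to fill each deficit. Together, these filling edges oversupply the only cut that was sustaining an even cheaper edge $f$. Then $f$ stops growing, and its relative weight falls from about $1/2$ to almost $0$ within the window. We call this network a \emph{fuse}.

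We place one fuse in $\Theta(1/\eps)$ cuts whose slacks differ by multiples of $\Theta(\eps)$. The run has some control over when the fuse decays. But all these cuts see the same fuse, so their stalls occur in a fixed order and cannot overlap.

\subsection{Related Work}

Klein and Young \cite{KY15} proved that Dantzig--Wolfe-type algorithms need $\Omega(\rho\,\eps^{-2}\log m)$ oracle calls on instances of width $\rho$, in a suitable range of parameters. Their bound counts single oracle answers, whereas one of our iterations may use all near-minimum cuts. Kyng, Wang and Zhang \cite{KWZ20} gave a conditional lower bound on the work needed for packing LPs.

For explicit LPs, the $1/\eps^4$ dependence of \cite{LN93} was improved by Allen-Zhu and Orecchia \cite{AZO15} and by Mahoney, Rao, Wang and Zhang \cite{MRWZ16}. Recently, Diakonikolas and Kornowski \cite{DK26} obtained $\tilde O(1/\eps)$ iterations. They also showed that deterministic algorithms need $\Omega(\log(1/\eps)/\eps)$ matrix--vector products. These faster algorithms do not follow (R1)--(R3). They multiply by the full constraint matrix, which has exponential size for \eqref{lp}. To our knowledge, no lower bound with an exponent above $2$ was known for the methods that do follow these rules.

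The proof of Theorem~\ref{thm:exist} uses relative entropy projections \cite{Csi75}. Their connection with multiplicative updates is well known from boosting \cite{KW99}. The new step is to imitate a projection by calls to \Focus, which cannot choose the coefficients of its columns.

\subsection{Paper Organization}
Section~\ref{sec:prelim} collects basic facts about runs. Section~\ref{sec:gadget} constructs and analyzes the gadget that causes the stalls. Section~\ref{sec:lower} proves Theorems~\ref{thm:main}, \ref{thm:small} and~\ref{thm:lifts}. Section~\ref{sec:exist} proves Theorem~\ref{thm:exist} and can be read independently.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Parameters.}
Increasing $\eps$ enlarges the class of runs and makes success easier. So in Sections~\ref{sec:prelim}--\ref{sec:lower} we may assume that $1/\eps\ge10^4$ is an integer. Fix an integer $H\ge1/\eps$, and let
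\[
R:=\frac{12H}{\eps^2},\qquad M:=\frac2\eps,\qquad J:=\Bigl\lfloor\frac1{1000\eps}\Bigr\rfloor .
\]
Since $R^3/\eps\le1728H^{10}$ and $H\ge10^4$, we have
\begin{equation}\label{eq:R}
R^3\le\eps\,e^{H/4}.
\end{equation}
Multiplying all costs by a constant only rescales $u$ and $g$. We work with fractional costs, all at most $e^{H/2}$, and multiply them by $R^3$ at the end.

\paragraph{Runs.}
Write (R3) as $u^{(t+1)}_e=u^{(t)}_e\exp(\varphi(\ell^{(t)}_e))$, where $\varphi(z)$ is $\ln(1+z)$ or $z$. In both cases,
\begin{equation}\label{eq:phi}
\varphi(0)=0\qquad\text{and}\qquad 1-\eps\le\varphi'\le1\ \text{ on }[0,\eps].
\end{equation}
The \emph{clock} at time $t$ is $T_t:=\ln\mu_t$. It satisfies $0\le T_{t+1}-T_t\le\eps$. A time $t$ is \emph{early} if $T_t\le3H$. A cut $C$ is \emph{used} in iteration $t$ if $g_C^{(t)}>0$. We omit the time index when it is clear.

\begin{lemma}\label{lem:load}
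For every edge $a$ and time $t$, we have $u^{(t)}_a\le\max\{1/c_a,\ e^{2\eps}\mu_t\}$. If $t$ is early, then the total load $\sum_{s<t}\ell_a^{(s)}$ is at most $4H$.
\end{lemma}
\begin{proof}
If the weight of $a$ last changed in iteration $s<t$, then (R1) and (R2) give $u^{(t)}_a\le e^\eps(1+\eps)\mu_s\le e^{2\eps}\mu_t$. This proves the first claim. By \eqref{eq:phi}, the total load is at most
\[
\frac{\ln(c_au_a^{(t)})}{1-\eps}\le\frac{H/2+3H+2\eps}{1-\eps}\le4H.\qedhere
\]
\end{proof}

\paragraph{Graphs and Cuts.}
Our graphs consist of connected \emph{pieces} that share one root vertex and are otherwise disjoint. Every cut of a piece is a cut of $G$, and every cut of $G$ is a disjoint union of cuts of pieces. A used cut has weight less than $2\mu_t$, so it lies within a single piece.

\section{The Delay Gadget}\label{sec:gadget}

Fix $\tau\in[H,2H]$. We construct a piece $G_\tau$ that delays every run while the clock is near $\tau$.

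\begin{proposition}[Delay Gadget]\label{prop:delay}
Suppose that $G_\tau$ is a piece of $G$. Every $\eps$-run whose clock eventually exceeds $3H$ has at least $JH/(4\eps)$ iterations $t$ with
$(1-100\eps)\tau\le T_t\le(1+200\eps)\tau$.
\end{proposition}

\subsection{The Construction}

For $0\le\gamma\le1/H$, a \emph{timer of rate $\gamma$} between two vertices is a new vertex $p$ of degree two that is adjacent to both. Its edges have costs $1$ and $1+\lfloor R\gamma\rfloor/R$. Let
\[
\sigma(z):=\frac1{1+e^z},\qquad \alpha_j:=0.6+300j\eps\quad(1\le j\le J+1).
\]
The function $\sigma$ is decreasing and $\frac14$-Lipschitz. For $j\le J$ we have $\alpha_j\in[0.6,0.9]$, so there is a $z_j\in(0,1)$ with $2\sigma(z_j)=\alpha_j$.

The gadget $G_\tau$ has \emph{main vertices} $v_0,\dots,v_J,\ q,\ r_1,\dots,r_M$. Its root is $v_0$.
\begin{enumerate}
\item \textbf{Segments.} For $1\le j\le J$, join $v_{j-1}$ and $v_j$ by an edge $b_j$ of cost $R^{-3}$ and by two timers of rate $z_j/\tau$.
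\item \textbf{Fuse.} Connect $v_0$ to $v_J$ by the following network.
\begin{enumerate}
\item Join $q$ and $v_J$ by an edge $f$ of cost $R^{-2}$.
\item Join $v_0$ and $q$ by one timer of rate $0$.
\item For $1\le i\le M$, join $v_0$ and $r_i$ by three timers of rate $(\ln2)/\tau$, and join $r_i$ and $q$ by an edge $a_i$ of cost $R^{-1}$.
\end{enumerate}
\end{enumerate}
This is a simple series-parallel graph with at most $9/\eps$ vertices and $15/\eps$ edges.

The \emph{strength} of a timer is the smaller of its two edge weights. A cut that separates the two neighbors of the timer pays at least this amount, and pays exactly this amount if $p$ is placed on the better side. We use the following notation.
\begin{itemize}
\item $\kappa_j$ is the total strength of the two timers in segment $j$.
\item $\kappa_0$ is the strength of the timer between $v_0$ and $q$.
\item $\nu_i$ is the total strength of the three timers between $v_0$ and $r_i$.
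\end{itemize}
The minimum weight needed to separate $v_0$ from $v_J$ inside the fuse is then
\begin{equation}\label{eq:F}
F=\min\Bigl\{u_f,\ \kappa_0+\sum_{i=1}^M\min\{u_{a_i},\nu_i\}\Bigr\}.
\end{equation}

\paragraph{Levels.}
Timer edges have \emph{level} $0$, and an edge of cost $R^{-k}$ with $k\ge1$ has level $k$. The edges of positive level form a spanning tree on the main vertices. There are $J+1+M\le3/\eps$ of them. Their weights are at least $R$, so they lie in no used cut while $\mu_t<2$.

The load that an edge receives from cuts containing an edge of higher level is called \emph{stray}. The gaps between the costs make stray load negligible.

\begin{lemma}\label{lem:stray}
Up to any early time, each edge of $G_\tau$ receives a total stray load of at most $\eps$.
\end{lemma}
\begin{proof}
An edge of level $k$ costs at least $R^{-k}$. By Lemma~\ref{lem:load}, the cuts through any one edge of higher level have total $g$-value at most $4HR^{-k-1}$. Only edges of $G_\tau$ matter, because a used cut lies in one piece. So the stray load is at most $(3/\eps)\cdot4H/R=\eps$.
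\end{proof}

\subsection{Timers}

The strength of a timer is determined by the clock, up to a small error.

\begin{lemma}[Timer]\label{lem:timer}
Let $t$ be early with $\mu_t\ge2$. The strength $\kappa$ of a timer of rate $\gamma$ satisfies
\[
|\kappa/\mu_t-\sigma(\gamma T_t)|\le7\eps .
\]
\end{lemma}
\begin{proof}
Let $p$ be the timer vertex. Let $a$ and $a'$ be its edges, of costs $1$ and $1+\gamma'$. Note that $\gamma'\le\gamma\le1/H\le\eps$.

Consider a used cut of $G_\tau$ with no edge of positive level. It keeps all main vertices on one side, so it equals $\delta(S)$ for a set $S$ of timer vertices. These vertices are pairwise nonadjacent, so the cut weighs at least $|S|\mu$. Hence $|S|=1$. It follows that all load on $a$ and $a'$ is stray, except for the load from $\delta(p)$.

If $\delta(p)$ was used before time $t$, its weight right after the last use was at most $e^{2\eps}\mu_t$. Its initial weight is at most $2$. So Lemma~\ref{lem:stray} gives, at every early time,
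\begin{equation}\label{eq:degree}
\mu_t\le u^{(t)}_a+u^{(t)}_{a'}\le e^{3\eps}\max\{2,\mu_t\}.
\end{equation}

Next, we estimate $\rho:=\ln(u^{(t)}_a/u^{(t)}_{a'})$. Let $d_s:=g^{(s)}_{\delta(p)}$ and $X:=\sum_{s<t}d_s$. Lemma~\ref{lem:load} gives $X\le4H$, so $\gamma X\le4$. By \eqref{eq:phi} and Lemma~\ref{lem:stray}, $\rho$ is within $\eps$ of
\[
\ln(1+\gamma')+\sum_{s<t}\Bigl(\varphi(d_s)-\varphi\Bigl(\frac{d_s}{1+\gamma'}\Bigr)\Bigr).
\]
The first term lies in $[0,\eps]$. By \eqref{eq:phi}, the sum lies in $[(1-2\eps)\gamma'X,\ \gamma'X]$. Also, $(\gamma-\gamma')X\le4H/R\le\eps$. Therefore
\[
|\rho-\gamma X|\le\eps+\eps+8\eps+\eps=11\eps.
\]
In particular, $\rho\ge-11\eps$. With \eqref{eq:degree}, this gives $\mu_t/3\le u^{(t)}_a\le2\mu_t$, and so $|\ln u^{(t)}_a-T_t|\le2$. On the other hand, $(1-\eps)X\le\ln u^{(t)}_a\le X+\eps$. Hence $\gamma|X-T_t|\le(2+4\eps H)/H\le6\eps$, and
\[
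|\rho-\gamma T_t|\le17\eps .
\]

Finally, $\kappa=\sigma(|\rho|)\,(u^{(t)}_a+u^{(t)}_{a'})$. Since $\gamma T_t\ge0$ and $\sigma(|\rho|)\le1/2$, we obtain from \eqref{eq:degree} that
\[
|\kappa/\mu_t-\sigma(\gamma T_t)|\le\tfrac{17}4\eps+\tfrac12(e^{3\eps}-1)\le7\eps.\qedhere
\]
\end{proof}

Fix a run whose clock eventually exceeds $3H$. Define the early times
\begin{align*}
t_1&:=\min\{t:T_t\ge(1-100\eps)\tau\},\\
t_2&:=\min\{t:T_t\ge(1+100\eps)\tau\},\\
t_3&:=\max\{t:T_t\le(1+200\eps)\tau\}.
\end{align*}
The clock advances by at most $\eps$ per iteration, and $\eps\tau\ge1$. Hence
\begin{equation}\label{eq:times}
\mu_{t_1}\ge e^{H/2}\qquad\text{and}\qquad T_{t_3}-T_{t_2}\ge99 .
\end{equation}

\begin{lemma}\label{lem:signals}
Let $t\le t_3$ and $\mu_t\ge2$. For all $1\le i\le M$ and $1\le j\le J$, the following hold at time $t$.
\begin{enumerate}[label=(\alph*)]
\item $|\kappa_0/\mu_t-1/2|\le7\eps$.
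\item If $t<t_1$, then $\nu_i>(1+\eps)\mu_t$. If $t\ge t_2$, then $\eps\mu_t\le\nu_i\le(1-\eps)\mu_t$.
\item $\kappa_j\ge(\alpha_j-114\eps)\mu_t$. If $t\ge t_1$, then also $\kappa_j\le(\alpha_j+114\eps)\mu_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:timer} with $\gamma=0$. Put $x:=T_t/\tau$.

For (b), the ratio $\nu_i/\mu_t$ is within $21\eps$ of $3/(1+2^x)$. This function is decreasing, equals $1$ at $x=1$, and has slope in $[-0.5,-0.4]$ on $[0.9,1.1]$. So it is at least $1+40\eps$ when $t<t_1$. It lies in $[1-100\eps,1-40\eps]$ when $t_2\le t\le t_3$.

For (c), the ratio $\kappa_j/\mu_t$ is within $14\eps$ of $2\sigma(z_jx)$. This function is decreasing and $\frac12$-Lipschitz, and equals $\alpha_j$ at $x=1$. We have $x\le1+200\eps$, and $x\ge1-100\eps$ if $t\ge t_1$.
\end{proof}

\subsection{The Fuse}

\begin{lemma}[Fuse]\label{lem:fuse}
If $t<t_1$ and $\mu_t\ge2$, then $F_t>0.4\mu_t$. Moreover, $F_{t_3}\le0.05\mu_{t_3}$.
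\end{lemma}
\begin{proof}
\textbf{Before $t_1$.}
Consider a cut that contains $a_i$ and no edge of higher level. It keeps $q,v_0,\dots,v_J$ on one side and $r_i$ on the other. So it weighs at least $\nu_i$. By Lemma~\ref{lem:signals}(b), it is not used before time $t_1$. Hence $a_i$ receives only stray load in this period, and for $t<t_1$,
\begin{equation}\label{eq:fill}
\sum_iu_{a_i}\le Me^\eps R\le\eps R^2\le\eps u_f .
\end{equation}
Separating $q$ from the other main vertices gives a cut of weight $u_f+\kappa_0+\sum_iu_{a_i}$, which is at least $\mu_t$. By Lemma~\ref{lem:signals}(a), it follows that $(1+\eps)u_f\ge(1/2-7\eps)\mu_t$. Now \eqref{eq:F} gives $F_t\ge\min\{u_f,\kappa_0\}>0.4\mu_t$.

\medskip\noindent
\textbf{From $t_2$ to $t_3$.}
Separating $r_i$ from the other main vertices gives a cut of weight $u_{a_i}+\nu_i\ge\mu_t$. So Lemma~\ref{lem:signals}(b) implies $\min\{u_{a_i},\nu_i\}\ge\eps\mu_t$ throughout this period.

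A cut that contains $f$ and no $b_j$ separates $q$ from $v_0$. Its weight is therefore at least $\sum_i\min\{u_{a_i},\nu_i\}\ge M\eps\mu_t=2\mu_t$, and it is not used. Thus $f$ receives only stray load in this period. By Lemma~\ref{lem:load}, \eqref{eq:R} and \eqref{eq:times},
\begin{equation}\label{eq:frozen}
F_{t_3}\le u_f^{(t_3)}\le e^\eps\max\{R^2,\ e^{2\eps}\mu_{t_2}\}\le2\mu_{t_2}\le2e^{-99}\mu_{t_3}.
\end{equation}
This proves the second claim.
\end{proof}

\subsection{Counting the Stalls}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
For $1\le j\le J+1$, let $\beta_j:=1-\alpha_j+150\eps$. These numbers decrease with $j$ and lie in $[0.05,0.4]$. Let $s_j$ be the first time $t\ge t_1$ with $F_t\le\beta_j\mu_t$. By Lemma~\ref{lem:fuse},
\[
t_1\le s_1\le s_2\le\dots\le s_{J+1}\le t_3 .
\]
The same lemma shows that $F_t>\beta_j\mu_t$ for every $t<s_j$ with $\mu_t\ge2$.

Fix $j\le J$. We first show that $b_j$ receives no load before time $s_j$. It suffices to consider times $t<s_j$ with $\mu_t\ge2$. A cut containing $b_j$ separates $v_{j-1}$ from $v_j$. It must also separate another consecutive pair in the cyclic order $v_0,\dots,v_J,v_0$. So it crosses either the fuse or another segment. In both cases it pays at least $\beta_j\mu_t$ there, because every segment has strength above $0.4\mu_t$ by Lemma~\ref{lem:signals}(c). The weight of the cut is thus at least
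\[
(\alpha_j-114\eps+\beta_j)\mu_t=(1+36\eps)\mu_t ,
\]
and it is not used. Hence $b_j$ still has weight $R^3$ at time $s_j$.

Now let $t=s_{j+1}$. Separate $v_0,\dots,v_{j-1}$ from $v_j,\dots,v_J$, and place the other vertices optimally. This gives a cut of weight $u_{b_j}+\kappa_j+F_t\ge\mu_t$. By Lemma~\ref{lem:signals}(c),
\begin{equation}\label{eq:awake}
u^{(t)}_{b_j}\ge(1-\alpha_j-114\eps-\beta_{j+1})\mu_t=36\eps\mu_t .
\end{equation}
By \eqref{eq:R} and \eqref{eq:times}, this is at least $e^{H/4}R^3$. A weight grows by a factor of at most $e^\eps$ per iteration, so $s_{j+1}-s_j\ge H/(4\eps)$. Summing over $j$ gives $t_3-t_1\ge JH/(4\eps)$.
\end{proof}

\section{Lower Bounds for the Cut Covering LP}\label{sec:lower}

\subsection{Preventing Early Success}

We need one more piece, which keeps the run from succeeding while the clock is at most $3H$. The \emph{fan} has a \emph{rim}, which is a path $x_0,\dots,x_D$ with edges of cost $R^{-3}$. It also has an apex $o$, joined to every $x_i$ by a \emph{spoke}. The spoke $ox_0$ costs $P$, and the other $D$ spokes cost $(1+10\eps)P$. The root is $x_0$.

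For $1\le K\le J$, let $G$ consist of the following pieces:
\begin{itemize}
\item the gadgets $G_{\tau_1},\dots,G_{\tau_K}$, where $\tau_k:=(1+1000k\eps)H$;
\item one fan with $D:=\lceil e^{42\eps H}\rceil$;
\item any number of pendant edges of cost $R^{-3}$.
\end{itemize}
This graph is simple and has treewidth two. Let $Z$ be the total cost of all edges other than the spokes. We will choose $P$ so that
\begin{equation}\label{eq:P}
4HDR^{-3}\le P,\qquad Z\le2P,\qquad 2P\le e^{H/2}.
\end{equation}
In particular, all costs are at most $e^{H/2}$, as assumed in Section~\ref{sec:prelim}. Taking $ox_0$ and all non-spoke edges shows that $\OPT\le P+Z\le3P$.

\begin{lemma}[Fan]\label{lem:fan}
If \eqref{eq:P} holds and $t$ is early, then the run does not succeed after $t$ iterations.
\end{lemma}
\begin{proof}
Every cut of the fan other than $\delta(o)$ contains a rim edge. By Lemma~\ref{lem:load}, these cuts put a total load of at most $4HDR^{-3}/P\le1$ on each spoke. The cut $\delta(o)$ puts a total load of at most $4H$ on $ox_0$, and its load on any other spoke is smaller by the factor $1+10\eps$. So by \eqref{eq:phi}, the logarithms of the weights of any two spokes differ by at most
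\[
\ln(1+10\eps)+1+10\eps\cdot4H\le42\eps H
\]
at every early time. By the choice of $D$, the expensive spokes then carry at least half of the weight of $\delta(o)$.

This property passes to every nonnegative combination $y$ of $u^{(0)},\dots,u^{(t)}$. If $y$ is feasible, then $y(\delta(o))\ge1$, so $y$ pays at least $(1+5\eps)P$ for the spokes. Replace $y$ on the fan by the indicator vector of the rim and $ox_0$. The result is still feasible, and it pays $P+DR^{-3}\le(1+\eps)P$ for the fan. Hence
\[
c^\top y\ge\OPT+4\eps P>(1+\eps)\OPT.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:total}
If \eqref{eq:P} holds, then every $\eps$-run on $G$ needs at least $KJH/(4\eps)$ iterations to succeed.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:fan}, the clock exceeds $3H$ by the time the run succeeds. Apply Proposition~\ref{prop:delay} to each gadget. The clock interval of $G_{\tau_k}$ is contained in $[\tau_k-200\eps H,\ \tau_k+400\eps H]$. These intervals are pairwise disjoint and lie below $3H$, so the iteration counts add up.
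\end{proof}

\subsection{Choosing the Parameters}

We take $P=P'/R^3$, where $P'$ is an integer multiple of $1/\eps$. After multiplication by $R^3$, all costs are positive integers. Write $H=h/\eps$. The scaled cost of all the gadgets together is at most
\begin{equation}\label{eq:cost}
K\cdot\frac{15}\eps\cdot2R^3\le\frac{R^3}{\eps^2}=\frac{1728h^3}{\eps^{11}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K:=J$ and $h:=\lfloor\ln(n)/100\rfloor$, and choose $P'\in[n,2n]$. Since $n\ge10^{48}$, we have $h\ge1$. Moreover,
\[
D\le2n^{0.42},\qquad 1/\eps\le n^{1/12},\qquad 1728h^3\le e^{100h/12}\le n^{1/12}.
\]
So the gadgets and the fan have fewer than $n$ vertices in total. Add pendant edges until there are exactly $n$.

By \eqref{eq:cost}, the gadgets have scaled cost at most $n$. So do the rim and the pendant edges together. Hence $R^3Z\le2n\le2P'$. We also have $4HD\le n\le P'$ and $2P\le4n\le e^{H/2}$, so \eqref{eq:P} holds. After scaling, every cost is at most $3n$, and the Held--Karp bound is at most $2(P'+R^3Z)\le8n$. Proposition~\ref{prop:total} gives $J^2H/(4\eps)=\Omega(\log n/\eps^4)$ iterations.
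\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $h:=1$, $P':=\eps^{-12}$ and $K:=\lfloor\eps\min\{n,\eps^{-2}\}/1000\rfloor$. Use no pendant edges. Now $D=\lceil e^{42}\rceil$ is a constant. If $C_0$ is large enough, then $K\ge1$ and the number of vertices is at most $9K/\eps+D+2\le n$. The conditions \eqref{eq:P} follow from \eqref{eq:cost} and $\eps\le10^{-4}$. Proposition~\ref{prop:total} gives $\Omega(K/\eps^3)=\Omega(\eps^{-2}\min\{n,\eps^{-2}\})$ iterations.
\end{proof}

\subsection{Runs with Lifts}

\begin{proof}[Proof of Theorem~\ref{thm:lifts}]
Use the graph from the previous proof with $K=J$. We go through the places where lifts affect the analysis. Lemmas~\ref{lem:load} and~\ref{lem:stray} remain valid, because a lift only increases a weight and leaves it below $\mu_t$. If an edge $a$ receives total load $\Lambda$ between times $s$ and $t$, we now have
\begin{equation}\label{eq:lift}
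u_a^{(t)}\le e^\Lambda\max\{u_a^{(s)},\ \eps^2\mu_t\}.
\end{equation}

\emph{Timers and spokes are never lifted in an early iteration.} Let $t$ be early, and suppose that none was lifted before time $t$. Then the proofs of Lemmas~\ref{lem:timer} and~\ref{lem:fan} apply at time $t$. A timer edge has weight at least $1/2$, and at least $(\sigma(3)-7\eps)\mu_t$ if $\mu_t\ge2$. A spoke has weight at least $\mu_t/(e^{42}(D+1))$. For small $\eps$, all these weights exceed $\eps^2\mu_t$, which completes the induction. So both lemmas hold.

\emph{The clock.} By \eqref{eq:degree}, we have $\mu_{t+1}\le e^{4\eps}\max\{2,\mu_t\}$ for early $t$. This suffices for \eqref{eq:times}, and Lemma~\ref{lem:signals} is unchanged.

\emph{The fuse.} By \eqref{eq:lift}, inequality \eqref{eq:fill} becomes $\sum_iu_{a_i}\le\eps u_f+3\eps\mu_t$. The bound \eqref{eq:frozen} increases by at most $2\eps^2\mu_{t_3}$. Both conclusions of Lemma~\ref{lem:fuse} still follow.

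\emph{The stalls.} As before, $b_j$ receives no load before time $s_j$, and \eqref{eq:awake} holds at time $t=s_{j+1}$. We have $R^3\le\eps^2\mu_t$ by \eqref{eq:R} and \eqref{eq:times}. Applying \eqref{eq:lift} from time $0$ gives
\[
36\eps\mu_t\le e^{\eps(s_{j+1}-s_j)}\,\eps^2\mu_t .
\]
So $s_{j+1}-s_j\ge\ln(1/\eps)/\eps$. Summing over the $J$ segments of each of the $J$ gadgets proves the theorem.
\end{proof}

\section{Core-Sequences for Arbitrary Packing LPs}\label{sec:exist}

We return to the setting of Section~\ref{sec:framework} and prove Theorem~\ref{thm:exist}. Fix an epoch and let $\theta:=(1+\eps)\lambda$. We are done if the algorithm stops during one of our calls, so assume that it does not. Then the weights satisfy $1\le w_i\le e^\eta$ throughout.

Normalize the columns as $\bar A_j:=A_j/\|A_j\|_\infty$, and write $\bar A(B):=\sum_{j\in B}\bar A_j$. By induction, all surviving columns in a call to $\Focus(B)$ receive the same normalized increments. So each iteration has the form
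\begin{equation}\label{eq:focus}
w\gets w\circ\bigl(\mathbf 1+\Delta\,\bar A(B')\bigr),\qquad \|\Delta\,\bar A(B')\|_\infty\le\eps ,
\end{equation}
where $B'$ is the set of violated columns in $B$. In the first iteration, $\Delta=\eps/|B|$.

\subsection{The Entropy Projection}

We measure the distance to the end of the epoch by
\[
\Phi(w):=\min\{\KL(v\|w):v\ge w,\ A^\top v\ge\theta\mathbf 1\},\qquad
\KL(v\|w):=\sum_i\Bigl(v_i\ln\frac{v_i}{w_i}-v_i+w_i\Bigr).
\]
This potential is nonincreasing in $w$. Indeed, let $w'\ge w$ and let $v$ be feasible for $w$. Then the entrywise maximum of $v$ and $w'$ is feasible for $w'$, and no term of the sum increases.

\begin{lemma}\label{lem:proj}
The minimum is attained at a vector $v=w\circ\exp(z)$, where $z=\sum_jx_j\bar A_j$ for some $x\ge0$ with $|\supp x|\le m$. Every $j\in\supp x$ is violated under $w$, and satisfies $(A^\top v)_j=\theta$ and $x_j\le\eta+\ln(2m)$.
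\end{lemma}
\begin{proof}
Minimize $\KL(v\|w)$ over $v\ge0$ with $A^\top v\ge\theta\mathbf 1$. The minimizer satisfies $v\ge w$, since raising a coordinate $v_i<w_i$ to $w_i$ would improve it. So it attains $\Phi(w)$. The KKT conditions give the stated form of $v$, with $x$ supported on tight constraints. By Carath\'eodory's theorem for cones, we can shrink the support to at most $m$ columns without changing $z$.

Let $j\in\supp x$. Then $v_i>w_i$ whenever $A_{ij}>0$, so $j$ is violated under $w$. For a row $i$ with $\bar A_{ij}=1$,
\[
e^{x_j}\le v_i\le\langle\bar A_j,v\rangle\le(1+\eps)\langle\bar A_j,w\rangle\le2me^\eta .
\]
The third inequality uses $(A^\top v)_j=\theta$ and $(A^\top w)_j\ge\lambda$.
\end{proof}

The next lemma says that \Focus{} realizes a part of the projection, as long as the chosen columns have similar or very small coefficients.

\begin{lemma}\label{lem:ray}
Let $\emptyset\ne B\subseteq\supp x$ and $\xi>0$. Suppose that $\xi\le\eps/m$ or $\xi\le\min_{j\in B}x_j$. Then $\Focus(B)$ returns weights $w'\ge w\circ\exp(\xi\bar A(B)/2)$.
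\end{lemma}
\begin{proof}
We have $e^{s/2}\le1+s\le e^s$ for $s\in[0,1]$. By \eqref{eq:focus}, it suffices to show that the values $\Delta$ of the iterations with $B'=B$ sum to at least $\xi$. If $\xi\le\eps/m$, the first iteration is enough.

Otherwise, suppose that the values $\Delta$ so far sum to $\xi'<\xi$. The current weights are at most $w\circ\exp(\xi'\bar A(B))$. For each $j\in B$, this vector is strictly smaller than $v$ on every row $i$ with $A_{ij}>0$. Since $(A^\top v)_j=\theta$, column $j$ is still violated. So there is another iteration with $B'=B$.
\end{proof}

\subsection{Clearing the Epoch}

\begin{lemma}\label{lem:progress}
There is an $L=O(\log(m/\eps))$ such that the following holds whenever $\Phi(w)>0$. For some set $B$ of at most $m$ violated columns, $\Focus(B)$ returns weights $w'$ with
$\Phi(w')\le\bigl(1-\frac3{16L}\bigr)\Phi(w)$.
\end{lemma}
\begin{proof}
Partition $\supp x$ into the classes
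\[
B_0:=\{j:0<x_j\le\eps/m\},\qquad B_k:=\{j:2^{k-1}\eps/m<x_j\le2^k\eps/m\}\quad(k\ge1).
\]
By Lemma~\ref{lem:proj}, at most $L=O(\log(m/\eps))$ classes are nonempty. For each of them, let $d^k:=\frac14\sum_{j\in B_k}x_j\bar A_j$. Then $\sum_kd^k=z/4$.

Apply Lemma~\ref{lem:ray} with $\xi=\eps/m$ for $k=0$, and with $\xi=2^{k-1}\eps/m$ for $k\ge1$. It shows that $\Focus(B_k)$, started at $w$, returns weights $w^k\ge w\circ\exp(d^k)$. Since $\Phi$ is nonincreasing and $v\ge w\circ\exp(d^k)$,
\begin{align*}
\Phi(w)-\Phi(w^k)&\ge\KL(v\|w)-\KL\bigl(v\,\|\,w\circ\exp(d^k)\bigr)\\
&=\sum_i\bigl(v_id^k_i-w_i(e^{d^k_i}-1)\bigr)\ \ge\ \sum_id_i^k\,v_i\,(1-e^{-3z_i/4}).
\end{align*}
The last step uses $e^d-1\le de^d$ and $d^k_i\le z_i/4$. By concavity, $1-e^{-3z_i/4}\ge\frac34(1-e^{-z_i})$. Summing over the classes gives
\[
\sum_k\bigl(\Phi(w)-\Phi(w^k)\bigr)\ge\frac3{16}\sum_iz_i(v_i-w_i)
=\frac3{16}\bigl(\KL(v\|w)+\KL(w\|v)\bigr)\ge\frac3{16}\Phi(w).
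\]
The best of the at most $L$ classes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
At the start of the epoch, $(1+\eps)w$ is feasible in the definition of $\Phi(w)$. So $\Phi(w)\le\|w\|_1\le me^\eta$. Apply Lemma~\ref{lem:progress} until $\Phi(w)\le\eps^2/(8m^2)$. The number of calls is
\[
O\bigl(L\,(\eta+\log(m/\eps))\bigr)=O\bigl(\eps^{-1}\log m\log(m/\eps)\bigr).
\]

If the epoch is not yet cleared, one more call suffices. Let $v,z,x$ be given by Lemma~\ref{lem:proj} for the current weights. Then
\[
\Phi(w)=\sum_iw_i(z_ie^{z_i}-e^{z_i}+1)\ge\tfrac12\|z\|_\infty^2\ge\tfrac12\|x\|_\infty^2 ,
\]
so $\|x\|_\infty\le\eps/(2m)$. Lemma~\ref{lem:ray} with $B=\supp x$ and $\xi=\eps/m$ now gives $w'\ge v$. Hence $A^\top w'\ge\theta\mathbf 1$, and the epoch is cleared.
\end{proof}

\end{document}
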